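# A Short Proof of the Convergence Rates of the TIGER Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence rates of TIGER, the tuning-insensitive precision matrix estimator of Liu and Wang. The proof uses one Chernoff bound and one deterministic lemma, and invokes no oracle inequality or restricted eigenvalue theorem. It keeps the original tuning parameter, drops one of the three original assumptions, and sharpens the Frobenius norm bound. The spectral norm rate is proved after the usual symmetrization. A counterexample shows that this step is necessary: the rate is false for the unsymmetrized matrix.

## 1 Introduction

Suppose that we observe $n$ independent copies of $X\sim N_d(0,\Sigma)$. The conditional independence graph of $X$ is given by the off-diagonal support of $\Theta:=\Sigma^{-1}$. The task is to estimate $\Theta$ when $d$ may be much larger than $n$ and each column of $\Theta$ has at most $k$ nonzero entries.

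Many methods treat one column at a time. Meinshausen and Bühlmann (2006) use the Lasso, Yuan (2010) and Cai et al. (2011) use linear programs, and Sun and Zhang (2013) use the scaled Lasso. The TIGER estimator $\widehat\Theta$ of Liu and Wang (2012) uses the SQRT-Lasso of Belloni et al. (2011), with the universal penalty $\lambda=\pi\sqrt{\log d/(2n)}$. Their main results assume a bounded condition number and $k^2\log d=o(n)$. They give the rates

$$k\|\Theta\|_2\lambda,\qquad \|\Theta\|_1\lambda,\qquad \|\Theta\|_1\sqrt{d+s}\,\lambda,$$

where $s$ counts the nonzero off-diagonal entries of $\Theta$. The first rate is for the matrix $L_1$ and spectral norms, the second for the elementwise sup-norm, and the third for the Frobenius norm. Their proof takes thirteen lemmas. It also imports the oracle inequality of Belloni et al. (2011) and the restricted eigenvalue theorem of Raskutti et al. (2010).

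In this paper we derive all these rates from one coordinatewise inequality. Rescale the $j$th column of $\widehat\Theta$ so that its diagonal entry is exactly $\Theta_{jj}$, and let $h$ be the error of the rescaled column. Then $h_j=0$, and the optimality conditions give

$$|(\Sigma h)_i|\le C\lambda\,(1+\|h\|_1)\qquad\text{for all } i\ne j. \tag{1}$$

This inequality involves the population covariance, which is invertible. Multiplying $\Sigma h$ by $h^T$ bounds the $\ell_1$ and $\ell_2$ errors. Multiplying it by $\Theta$ bounds the $\ell_\infty$ error.

One of the original claims needs a correction. Liu and Wang obtain the spectral rate from $\|\widehat\Theta-\Theta\|_2\le\|\widehat\Theta-\Theta\|_1$. That inequality is valid for symmetric matrices, but $\widehat\Theta$ need not be symmetric. We prove the stated rate for the symmetrization of Cai et al. (2011), and show that the spectral error of $\widehat\Theta$ itself can be as large as a constant times $k^{5/4}\lambda$. The other three rates are proved for $\widehat\Theta$ itself.

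Section 2 recalls the estimator and Section 3 rewrites it. Section 4 states the results and compares the proof with earlier ones. Appendices A–C contain the whole proof of the rates, and Appendix D contains the counterexample. Our comments on Liu and Wang refer to their 2012 arXiv version, and Theorems 2–4 are numbered as they are there.

## 2 Background

### 2.1 Notations

For a vector $v$, we write $\|v\|_q$ for its $\ell_q$ norm and $v_S$ for its restriction to a set $S$. The indicator vector of $S$ is $\mathbf 1_S$. For a matrix $M$ with columns $M_{*j}$, we put $\|M\|_1:=\max_j\|M_{*j}\|_1$ and $\|M\|_{\max}:=\max_{i,j}|M_{ij}|$. The largest singular value is $\|M\|_2$ and the Frobenius norm is $\|M\|_{\mathsf F}$.

Given the observations $x_1,\dots,x_n$, we define

$$\widehat\Sigma:=\frac1n\sum_{l=1}^n x_lx_l^T,\qquad w_i:=\widehat\Sigma_{ii}^{1/2},\qquad \|v\|_{\widehat\Sigma}:=(v^T\widehat\Sigma v)^{1/2},\qquad \|v\|_w:=\sum_i w_i|v_i|.$$

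The sample correlation matrix has entries $\widehat R_{ij}:=\widehat\Sigma_{ij}/(w_iw_j)$.

### 2.2 Column-by-Column Regression and the TIGER

For each $j$ and each $\beta=(\beta_i)_{i\ne j}$, let

$$\tau_j(\beta):=\big(1-2\beta^T\widehat R_{\setminus j,j}+\beta^T\widehat R_{\setminus j,\setminus j}\beta\big)^{1/2}.$$

The TIGER takes any minimizer

$$\widehat\beta_j\in\operatorname*{argmin}_{\beta}\big\{\tau_j(\beta)+\lambda\|\beta\|_1\big\}, \tag{2}$$

puts $\widehat\tau_j:=\tau_j(\widehat\beta_j)$, and returns

$$\widehat\Theta_{jj}:=\frac1{\widehat\tau_j^2w_j^2},\qquad \widehat\Theta_{ij}:=-\frac{(\widehat\beta_j)_i}{\widehat\tau_j^2w_iw_j}\quad(i\ne j). \tag{3}$$

Throughout the paper,

$$\lambda=c\sqrt{\frac{\log d}{n}}\qquad\text{for a fixed } c>2. \tag{4}$$

The choice $\zeta=1$ in the theorems of Liu and Wang is $c=\pi/\sqrt2\approx2.22$.

## 3 Method

### 3.1 Fixing the Diagonal Entry

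Fix $j$ and write $\theta:=\Theta_{*j}$. We rewrite (2) as a program in which $\theta$ itself is feasible. This is the constrained form of Sun and Zhang (2013), rescaled for the analysis.

**Proposition 1.** *Every solution of (2) corresponds to a solution*

$$u\in\operatorname*{argmin}_{v\in\mathbb R^d}\big\{\|v\|_{\widehat\Sigma}+\lambda\|v\|_w:\ v_j=\Theta_{jj}\big\}. \tag{5}$$

*If $\|u\|_{\widehat\Sigma}>0$, then $\widehat\tau_j>0$ and $\widehat\Theta_{*j}=\rho u$, where $\rho:=\Theta_{jj}/\|u\|_{\widehat\Sigma}^2$.*

*Proof.* Substitute $v_i=-\Theta_{jj}w_j\beta_i/w_i$ for $i\neq j$. Then $\|v\|_{\widehat\Sigma}=\Theta_{jj}w_j\tau_j(\beta)$ and $\|v\|_w=\Theta_{jj}w_j(1+\|\beta\|_1)$, so the two programs are equivalent. The same substitution turns (3) into $\widehat\Theta_{*j}=\rho u$. $\square$

Put $h:=u-\theta$. Then

$$h_j=0,\qquad \widehat\Theta_{*j}-\Theta_{*j}=\rho h+(\rho-1)\theta. \tag{6}$$

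The first-order condition of (5) reads

$$(\widehat\Sigma u)_i=-\lambda w_i\|u\|_{\widehat\Sigma}\,z_i\qquad(i\ne j), \tag{7}$$

where $|z_i|\le1$, and $z_i=\operatorname{sign}(u_i)$ if $u_i\ne0$. It also holds when $\|u\|_{\widehat\Sigma}=0$, because then $\widehat\Sigma u=0$.

### 3.2 Symmetrization

Following Cai et al. (2011), for $i\le j$ let $\widetilde\Theta_{ij}=\widetilde\Theta_{ji}$ be whichever of $\widehat\Theta_{ij}$ and $\widehat\Theta_{ji}$ is smaller in absolute value. Ties are broken arbitrarily.

## 4 Theoretical Properties

We let $n,d\to\infty$, with $\Theta$ and $k$ depending on $n$. Bounded $d$ is covered by Remark 1 in Appendix C. We make two assumptions:

(A1) $\Theta\succ0$ has condition number at most a constant $\xi$, and at most $k$ nonzero entries in each column.

(A2) $k^2\log d=o(n)$.

Assumption (A3) of Liu and Wang, which limits the growth of the variances, is not needed. The letter $C$ denotes constants that depend only on $\xi$ and $c$. All statements are uniform over the matrices satisfying (A1).

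### 4.1 Precision Matrix Estimation Consistency

**Theorem 2** ($L_1$ and spectral norm rates)**.** *Under (4), (A1) and (A2), with probability tending to one,*

$$\|\widehat\Theta-\Theta\|_1\le Ck\|\Theta\|_2\sqrt{\frac{\log d}{n}}, \tag{8}$$

$$\|\widetilde\Theta-\Theta\|_2\le Ck\|\Theta\|_2\sqrt{\frac{\log d}{n}}. \tag{9}$$

**Theorem 3** (Elementwise sup-norm and Frobenius norm rates)**.** *Under the same conditions, with probability tending to one,*

$$\|\widehat\Theta-\Theta\|_{\max}\le C\|\Theta\|_1\sqrt{\frac{\log d}{n}}, \tag{10}$$

$$\|\widehat\Theta-\Theta\|_{\mathsf F}\le C\|\Theta\|_2\sqrt{\frac{(d+s)\log d}{n}}. \tag{11}$$

*Both bounds also hold for $\widetilde\Theta$.*

The two theorems are proved in Appendix C. Since $\|\Theta\|_2\le\|\Theta\|_1$, the bound (11) implies the original Frobenius rate.

The next result, proved in Appendix D, explains why (9) is stated for $\widetilde\Theta$.

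**Proposition 5.** *Let $\lambda$ be as in (4). There are a constant $c_0>0$ and a sequence of models satisfying (A1) and (A2), with $d=n$, $k\to\infty$ and all eigenvalues of $\Theta$ in $[0.99,1.01]$, such that*

$$\mathbb P\Big(\|\widehat\Theta-\Theta\|_2\ge c_0k^{5/4}\sqrt{\tfrac{\log d}{n}}\Big)\to1.$$

*The same holds if $\widehat\Theta$ is replaced by $(\widehat\Theta+\widehat\Theta^T)/2$, or by the matrix of signed minima $\min\{\widehat\Theta_{ij},\widehat\Theta_{ji}\}$.*

These models have bounded variances, so they also satisfy (A3). In particular, the minimum in the symmetrization rule of Liu and Wang must be taken in absolute value, as in Section 3.2.

### 4.2 Graph Recovery Consistency

Let $E$ be the set of pairs $i\ne j$ with $\Theta_{ij}\ne0$, and let $\widehat E$ be the set of pairs $i\neq j$ with $\widehat\Theta_{ij}\widehat\Theta_{ji}\ne0$.

**Theorem 4** (Graph recovery)**.** *Assume (4), (A1) and (A2). If $\min_{(i,j)\in E}|\Theta_{ij}|\ge K\|\Theta\|_1\sqrt{\log d/n}$ for a large enough constant $K$, then $\mathbb P(E\subset\widehat E)\to1$.*

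*Proof.* Take $K$ larger than the constant in (10). $\square$

### 4.3 Discussion

The closest earlier analysis, besides that of Liu and Wang, is by Sun and Zhang (2013). They study the same column estimator, followed by the symmetrization of Yuan (2010). They obtain the $L_1$ and spectral rates under more general conditions than ours, by converting the scaled-Lasso oracle inequalities of Sun and Zhang (2012) into matrix bounds.

Van de Geer (2014) reduces the SQRT-Lasso to the Lasso oracle inequality through separate bounds on the residual norm. Those notes, and Janková and van de Geer (2018), also study a nodewise estimator with a modified diagonal. Wu et al. (2021) argue directly from a basic inequality, but for the SCIO estimator, with a tuning parameter that depends on unknown quantities.

The individual devices in our proof are known:

- The cone inequality in Step 1 of Lemma 7 is that of Belloni et al. (2011).
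- Pairing an error vector with a sup-norm gradient bound comes from the analysis of the Dantzig selector (Bickel et al., 2009; Ye and Zhang, 2010).
- The entrywise replacement of $\widehat\Sigma$ by $\Sigma$ is used by van de Geer and Bühlmann (2009).
- Multiplying by an inverse covariance to get a sup-norm bound appears in Cai et al. (2011), in Liu and Wang (2012), and in van de Geer (2014, Lemma 2.5.1).
- Direct concentration of $\widehat\Sigma\Theta$ is used by Liu and Luo (2015) and Cai et al. (2016).

The saving comes from proving (1) before any error bound is known, and then solving it for the error. This removes the prediction error bound, the restricted eigenvalue theorem for the sample matrix, and any preliminary lower bound on the residual. Working with $u$ also removes the sample correlations and the inverses of submatrices. The only random object left to control is the sample covariance of $(X,\Theta X)$, so one event replaces the six in the original proof.

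Two other points differ from earlier arguments. First, Liu and Wang deduce the Frobenius rate from the sup-norm rate, which presumes that the error has at most $d+s$ nonzero entries. We sum the squared column errors instead. Second, the usual analysis of $\widetilde\Theta$ (Cai et al., 2011) goes through the sup-norm and would put $\|\Theta\|_1$ in (9). The Cauchy–Schwarz argument in Appendix C.1 keeps $\|\Theta\|_2$.

## 5 Conclusions

The rates of the TIGER follow from entrywise concentration and the single inequality (1). The $L_1$, sup-norm and Frobenius rates are properties of the individual columns. The spectral rate is not, and it requires a suitable symmetrization.

## A Appendix: Proofs

### A.1 Preliminaries

Multiplying the data by $r>0$ multiplies $\Theta$, $\widehat\Theta$ and $\widetilde\Theta$ by $r^{-2}$. In Appendices A–C we may therefore assume $\|\Theta\|_2=1$. For the column $\theta=\Theta_{*j}$, let $S$ be its support and $k_j:=|S|\le k$. Then

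$$I\preceq\Sigma\preceq\xi I,\qquad \xi^{-1}\le\Theta_{jj}\le1,\qquad \|\theta\|_\infty\le\|\theta\|_2\le1\le\|\Theta\|_1,\qquad \|\theta\|_1\le\sqrt{k_j}. \tag{12}$$

Assumption (A2) says that $k\lambda\to0$. Fix constants $a\in(2,c)$ and $\gamma\in(a/c,1)$ depending only on $c$, and put $t:=a\sqrt{\log d/n}$.

### A.2 Technical Lemma

Let $Y:=\Theta X$, and let $\mathbb E_n$ denote the sample average.

**Lemma 6.** *If $t\le1/4$, then with probability at least $1-8d^{\,2-a^2(1/2-128t)}$,*

$$|\mathbb E_nUV-\mathbb EUV|\le t\sqrt{\mathbb EU^2\,\mathbb EV^2+(\mathbb EUV)^2} \tag{13}$$

*for all $U,V\in\{X_1,\dots,X_d,Y_1,\dots,Y_d\}$.*

*Proof.* Fix a pair and scale it to unit variances. The square root in (13) is the standard deviation of $UV$. Let $Q$ be $UV$ standardized to mean zero and variance one. Since $|Q|\le1+(U^2+V^2)/2$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{|Q|/4}\le e^{1/4}\,\mathbb Ee^{U^2/4}=e^{1/4}\sqrt2<2$. Expanding the exponential,

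$$\mathbb Ee^{\pm tQ}\le1+t^2/2+(4t)^3\,\mathbb Ee^{|Q|/4}\le\exp(t^2/2+128t^3).$$

By Markov's inequality, $\mathbb P(|\mathbb E_nQ|>t)\le2\exp\{-nt^2(1/2-128t)\}$. Now sum over the $4d^2$ pairs. $\square$

Call this event $\mathcal E$. Since $a>2$ and $t\to0$, we have $\mathbb P(\mathcal E)\to1$.

Note that $\mathbb EY_j^2=\Theta_{jj}$, and that $\mathbb EX_iY_j=0$ for $i\ne j$. On $\mathcal E$, the pairs $(X_i,X_l)$ and $(Y_j,Y_j)$ give

$$\|\widehat\Sigma-\Sigma\|_{\max}\le C\lambda,\qquad \Big|\frac{w_i^2}{\Sigma_{ii}}-1\Big|\le\sqrt2\,t,\qquad \Big|\frac{\|\theta\|_{\widehat\Sigma}^2}{\Theta_{jj}}-1\Big|\le\sqrt2\,t. \tag{14}$$

For large $n$, the numbers $w_i$ and $\|\theta\|_{\widehat\Sigma}$ therefore lie in $[1/C,C]$. Since $t/\lambda=a/c<\gamma$, the pairs $(X_i,Y_j)$ give, again for large $n$,

$$|(\widehat\Sigma\theta)_i|\le t\sqrt{\Sigma_{ii}\Theta_{jj}}\le\gamma\lambda w_i\|\theta\|_{\widehat\Sigma}\qquad(i\ne j). \tag{15}$$

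## B Main Lemma

**Lemma 7.** *On $\mathcal E$, for large $n$ and every $j$, we have $\|u\|_{\widehat\Sigma}>0$ and*

$$\|h\|_1\le Ck_j\lambda,\qquad \|h\|_2\le C\sqrt{k_j}\,\lambda,\qquad \|h\|_\infty\le C\|\Theta\|_1\lambda,\qquad |\rho-1|\le C\lambda.$$

*Proof.* **Step 1. Compare $u$ with $\theta$.** We have

$$-\gamma\lambda\|h\|_w\le\frac{h^T\widehat\Sigma\theta}{\|\theta\|_{\widehat\Sigma}}\le\|u\|_{\widehat\Sigma}-\|\theta\|_{\widehat\Sigma}\le\lambda\big(\|\theta\|_w-\|u\|_w\big)\le\lambda\big(2\|h_S\|_w-\|h\|_w\big).$$

The four inequalities use, in order, (15) with $h_j=0$, the Cauchy–Schwarz inequality, the minimality of $u$, and the triangle inequality. The two ends give $(1-\gamma)\|h\|_w\le2\|h_S\|_w$, and each end is at most $\lambda\|h\|_w$ in absolute value. Hence

$$\|h\|_1\le C\sqrt{k_j}\,\|h\|_2,\qquad \big|\|u\|_{\widehat\Sigma}-\|\theta\|_{\widehat\Sigma}\big|\le C\lambda\|h\|_1. \tag{16}$$

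**Step 2. Prove (1).** Write

$$g:=\Sigma h=\widehat\Sigma u-\widehat\Sigma\theta-(\widehat\Sigma-\Sigma)h. \tag{17}$$

By (16), $\|u\|_{\widehat\Sigma}\le C(1+\|h\|_1)$. Bounding the three terms by (7), (15) and (14) respectively gives $|g_i|\le C\lambda(1+\|h\|_1)$ for $i\neq j$.

**Step 3. Multiply by $h^T$.** Since $\Sigma\succeq I$ and $h_j=0$,

$$\|h\|_2^2\le h^Tg\le C\lambda\|h\|_1(1+\|h\|_1). \tag{18}$$

With (16), this gives $\|h\|_1\le Ck_j\lambda(1+\|h\|_1)$. As $k\lambda\to0$, we get $\|h\|_1\le Ck_j\lambda\le1$ for large $n$. Now (18) gives the $\ell_2$ bound. Also, (14) and (16) give $\big|\|u\|_{\widehat\Sigma}^2/\Theta_{jj}-1\big|\le C\lambda$. Thus $\|u\|_{\widehat\Sigma}>0$ and $|\rho-1|\le C\lambda$.

**Step 4. Multiply by $\Theta$.** We have $h=\Theta g=g_j\theta+f$, where $f:=\sum_{i\ne j}g_i\Theta_{*i}$. Steps 2 and 3 and the symmetry of $\Theta$ give $\|f\|_\infty\le C\lambda\|\Theta\|_1$. The equation $h_j=0$ forces $g_j=-f_j/\Theta_{jj}$. By (12), $\|h\|_\infty\le(1+\xi)\|f\|_\infty$. $\square$

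## C Proof of the Main Theorems

Work on $\mathcal E$ and let $\Delta:=\widehat\Theta-\Theta$. By (6), (12) and Lemma 7, every column satisfies

$$\|\Delta_{*j}\|_1\le Ck_j\lambda,\qquad \|\Delta_{*j}\|_2\le C\sqrt{k_j}\,\lambda,\qquad \|\Delta_{*j}\|_\infty\le C\|\Theta\|_1\lambda. \tag{19}$$

The definition of $\widetilde\Theta$ gives

$$|\widetilde\Theta_{ij}-\Theta_{ij}|\le|\Delta_{ij}|+|\Delta_{ji}|. \tag{20}$$

### C.1 Proof of Theorem 2

The first bound in (19) gives (8). For (9), write $\widetilde\Theta-\Theta=P+P'$, where $P$ keeps the entries with $\Theta_{ij}\ne0$ and $P'$ keeps the others. Both matrices are symmetric.

Where $\Theta_{ij}=0$, we have $|\widetilde\Theta_{ij}|\le|\widehat\Theta_{ij}|=|\Delta_{ij}|$. Hence $\|P'\|_2\le\|P'\|_1\le\|\Delta\|_1\le Ck\lambda$.

For a unit vector $v$, (20), the Cauchy–Schwarz inequality and (19) give

$$|v^TPv|\le2\sum_{i,j:\,\Theta_{ij}\ne0}|v_i|\,|\Delta_{ij}v_j|\le2\Big(\sum_{i,j:\,\Theta_{ij}\ne0}v_i^2\Big)^{1/2}\Big(\sum_jv_j^2\|\Delta_{*j}\|_2^2\Big)^{1/2}\le2\sqrt k\cdot C\sqrt k\,\lambda.$$

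Thus $\|P\|_2\le Ck\lambda$, and (9) follows. $\square$

### C.2 Proof of Theorem 3

The third bound in (19) gives (10). Squaring the second and summing over $j$ gives (11), because $\sum_jk_j=d+s$. By (20), both bounds pass to $\widetilde\Theta$. $\square$

**Remark 1** (Bounded dimension)**.** If $d\ge2$ stays bounded, (8)–(11) still hold as $O_P$ statements. Given $\delta>0$, choose $a$ so large that $\mathbb P(\mathcal E)\ge1-\delta$ for large $n$, and take any $\gamma>a/c$. The condition $\gamma<1$ was essential only for the first inequality in (16), which now follows from $\|h\|_1\le\sqrt d\,\|h\|_2$. The rest of the proof is unchanged, with constants that also depend on $\delta$ and on the bound for $d$. Passing to subsequences gives the $O_P$ statements for any sequence $d\ge2$.

**Remark 2** (One symmetric matrix with all four rates)**.** Consider the symmetric matrices $M$ such that each $M_{ij}$ lies between $\widehat\Theta_{ij}$ and $\widehat\Theta_{ji}$. Let $\check\Theta$ minimize $\|M-\widehat\Theta\|_1$ among them, a variant of the rule of Yuan (2010). Clipping each entry of $\Theta$ to its interval gives a feasible $M$ with $|M_{ij}-\widehat\Theta_{ij}|\le|\Delta_{ij}|$. Hence

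$$\|\check\Theta-\Theta\|_2\le\|\check\Theta-\Theta\|_1\le2\|\Delta\|_1.$$

Since $\check\Theta$ also satisfies (20), it attains all of (8)–(11).

## D Proof of Proposition 5

This appendix is not used in the proofs above. We build a model in which a block of $\widehat\Theta/\lambda$ is close to the soft-thresholded version of a matrix whose entries cancel. Thresholding destroys the cancellation.

**Step 1. The model.** Let $m=3^r$, $L=600^2$ and $\epsilon:=3/\sqrt L=1/200$. For $p,q\in\mathbb F_3^r$, put $H_{pq}:=2$ if $p\cdot q=0$ and $H_{pq}:=-1$ otherwise. Thus $H_{pq}=2\cos(2\pi\,p\cdot q/3)$. So $H$ is the sum of the Fourier matrix of $\mathbb F_3^r$ and its conjugate, and $\|H\|_2\le2\sqrt m$.

Write $[m]:=\{1,\dots,m\}$, and take three disjoint sets of nodes

$$A=\mathbb F_3^r\times[m^2],\qquad B=\mathbb F_3^r\times[m]\times[Lm],\qquad D=\mathbb F_3^r\times[m].$$

Let $J$ be their union, and add isolated nodes until $d=n$. Define a symmetric matrix $W$ whose only nonzero entries are:

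- $1/(Lm^2)$ between $(p,x)\in A$ and $(p,l,x')\in B$, for all $p,x,l,x'$;
- $H_{pq}/(Lm)$ between $(q,l)\in D$ and $(p,l,x')\in B$, for all $p,q,l,x'$.

These two blocks are Kronecker products. Their norms are $1/\sqrt L$ and $\|H\|_2/\sqrt{Lm}\le2/\sqrt L$, so $\|W\|_2\le\epsilon$. Set $\Theta:=I+W$. Then (A1) holds with $k=Lm^2+1$, and $\omega_i:=\Sigma_{ii}^{1/2}$ satisfies $|\omega_i-1|\le\epsilon$.

**Step 2. The equations for one column.** Keep $m$ fixed and let $n\to\infty$. Fix $j=(p,x)\in A$. Let $N\subset B$ be the set of its $Lm^2$ neighbors, and let $T:=J\setminus(N\cup\{j\})$. After undoing the normalization, Lemma 7 gives $\|h\|_1=O_P(\lambda)$. It also shows that $\rho$ and $\|u\|_{\widehat\Sigma}$ tend to $1$ in probability.

Let $i\in J\setminus\{j\}$. In (17), the last term is $O_P(\lambda^2)$. The middle term is a centered sample mean, so it is $O_P(n^{-1/2})=o_P(\lambda)$. Therefore (7) gives

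$$g_i=-\lambda\big(y_i+o_P(1)\big),\qquad y_i:=\omega_iz_i.$$

Set all other coordinates of $y$ to zero. For $i\in N$, we have $u_i\to\Theta_{ij}>0$ in probability, so $y_i=\omega_i$ with probability tending to one.

For $i\in T$, we have $\Theta_{ij}=0$. Thus $h_i=u_i$, and row $i$ of $h=\Theta g$ involves only coordinates in $J\setminus\{j\}$. That row reads

$$h_i/\lambda+\omega_iz_i=-(Wy)_i+o_P(1).$$

Here $z_i$ is a subgradient of the absolute value at $h_i$. With $\eta_\omega(b):=\operatorname{sign}(b)(|b|-\omega)_+$, it follows that

$$h_i/\lambda=-\eta_{\omega_i}\big((Wy)_i\big)+o_P(1),\qquad |y_i|\le|(Wy)_i|+o_P(1)\qquad(i\in T). \tag{21}$$

**Step 3. The column sum over $D$.** The second relation in (21) gives $\|y_T\|_2\le\epsilon(\|y_T\|_2+\|y_N\|_2)+o_P(1)$. Since $\epsilon\sqrt{|N|}=3m$, we get $\|y_T\|_2\le4m+o_P(1)$. With probability tending to one, the part of $y-\mathbf 1_N$ on $N$ has norm at most $3m$, and so $\|y-\mathbf 1_N\|_2\le10m$. As $|D|=m^2$, this implies

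$$\sum_{i\in D}\big|(Wy)_i-(W\mathbf 1_N)_i\big|\le10\epsilon m^2.$$

For $i=(q,l)\in D$, we have $(W\mathbf 1_N)_i=H_{pq}$. Now $\eta_1(2)=1$ and $\eta_1(-1)=0$, and at least a third of all $q$ satisfy $p\cdot q=0$. Moreover, $\eta_\omega(b)$ is 1-Lipschitz in each of $\omega$ and $b$. The first relation in (21) therefore yields

$$\sum_{i\in D}h_i/\lambda\le-\frac{m^2}3+11\epsilon m^2+o_P(1).$$

On $D$ we have $\Delta_{ij}=\rho h_i$. Since $1/3-11\epsilon>1/4$, we conclude that $\sum_{i\in D}\Delta_{ij}\le-\lambda m^2/4$ with probability tending to one.

**Step 4. The spectral norm.** Sum over the $m^3$ columns $j\in A$. With probability tending to one,

$$\mathbf 1_D^T\Delta\mathbf 1_A\le-\frac{\lambda m^5}4,\qquad\text{so}\qquad \|\Delta\|_2\ge\frac{\lambda m^5}{4\sqrt{m^2\cdot m^3}}=\frac{\lambda m^{5/2}}4\ge\frac\lambda4\Big(\frac k{2L}\Big)^{5/4}.$$

Taking signed minima can only decrease the sum over $D\times A$, so the same bound holds for that matrix. For the average, (8) gives $|\mathbf 1_A^T\Delta\mathbf 1_D|\le m^2\|\Delta\|_1\le Cm^4\lambda$, with $C$ independent of $m$. For large $m$, the sum of $(\Delta+\Delta^T)/2$ over $D\times A$ is thus at most $-\lambda m^5/10$.

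Each of these statements holds with probability tending to one for every large fixed $m$. Letting $m=m_n\to\infty$ slowly enough preserves them, together with (A2). $\square$
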